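# A Nearly Tight Worst-Case Bound on Kernel Cache Misses in SVM Training with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel SVM solvers compute columns of the kernel matrix on demand and cache some of them. We bound from below the number of columns that any solver must compute, even if it chooses them adaptively and uses its memory in an arbitrary way. Fix a tolerance $\epsilon\le10^{-3}$ and a penalty $C$ with $\kappa=C/\epsilon$ large, and let the sample size $N$ grow. A solver with $o(N^2)$ bits of memory then needs $\Omega(N\sqrt{\kappa/\ln\kappa})$ columns in the worst case over bounded black-box kernels. Accelerated coordinate descent matches this up to logarithms while storing only $O(N)$ real numbers. For positive definite linear systems with a fixed large condition number $\kappa$ and a fixed relative error $\eta\le 1/9$, the same argument gives $\Omega(N\sqrt\kappa\ln(1/\eta))$ columns.

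## 1 Introduction

Training a kernel Support Vector Machine (SVM) (Cortes and Vapnik, 1995) on $N$ patterns involves an $N\times N$ matrix that often does not fit in memory. Solvers such as Sequential Minimal Optimization, SMO (Fan et al., 2005), therefore compute its columns when they need them and keep some in a cache. The cache misses usually dominate the running time.

There are two natural ways to reduce them. One is to converge in fewer iterations, as the Conjugate SMO (CSMO) algorithm of Torres-Barrán et al. (2020) does by adding momentum. The other is to use more memory, or to use it better, for instance by favouring cached columns when choosing the working set (Glasmachers and Igel, 2006). The experiments of Torres-Barrán et al. compare momentum with cache size. For large $C$, momentum saves up to a factor of about two, while enlarging the cache saves up to a factor of about twenty.

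This raises the question of how far both ideas together can go. A solver could fill its memory with sketches, preconditioners or many conjugate directions, and could choose each column from everything it has seen. We show that, in the worst case and with subquadratic memory, none of this improves on Nesterov's acceleration by more than logarithmic factors.

The lower bounds that we know of do not address this question. Bounds on kernel queries without a memory limit (Cesa-Bianchi et al., 2015) cannot exceed one reading of the matrix, and the conditional bound of Backurs et al. (2017) is also quadratic. The closest results are for matrix-vector products (Braverman et al., 2020), where Dereziński et al. (2026) prove that conjugate gradients are optimal. Columns are a different resource, since $N$ of them reveal the whole input.

Memory lower bounds are known for first order oracles (Marsden et al., 2022), for streams of fresh samples (Sharan et al., 2019) and for a single pass over the data (Dagan et al., 2019; Andoni et al., 2020). These models do not let the solver return freely to the input. Branching programs do, and superlinear bounds are known for them (Beame et al., 2003; Ajtai, 2005), but for discrete problems with no dependence on conditioning. Our contributions are:

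1. A worst-case bound of $\Omega(N\sqrt{\kappa/\ln\kappa})$ columns for every adaptive, randomized SVM solver with $o(N^2)$ bits of memory. Here the kernel is a black box, $\epsilon\le10^{-3}$, and $\kappa=C/\epsilon$ is large and fixed as $N$ grows.
2. The corresponding bound $\Omega(N\sqrt\kappa\ln(1/\eta))$ for positive definite linear systems, for fixed large $\kappa$ and fixed $\eta\le1/9$.
3. A technique for handling adaptive access to a symmetric matrix, in which every entry can be read through either of two columns.

From the branching program literature we take the idea of cutting a computation into windows, grouping inputs by the windows that read them, and sampling windows at random. We also use cavity calculations like those for message passing (Bayati and Montanari, 2011), the stability of regularized least squares (Bousquet and Elisseeff, 2002) and leave-one-out prediction (Haussler et al., 1994).

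Section 2 describes the model and states the results. Section 3 proves the lower bounds, and Section 4 discusses their scope.

## 2 SVM Training with a Kernel Cache

### 2.1 Primal and Dual Problems

Consider patterns $X_1,\dots,X_N$ with labels $y_i=\pm1$, both classes being present, and a kernel $K(X,X')=\Phi(X)\cdot\Phi(X')$ with $K(X,X)\le1$. The primal and dual problems minimize

$$\mathcal P(\mathbf w,b)=\tfrac12|\mathbf w|^2+C\sum_i\max\{0,1-y_i(\mathbf w\cdot\Phi(X_i)+b)\},$$

$$\Theta(\alpha)=\tfrac12\Big|\sum_i\alpha_iy_i\Phi(X_i)\Big|^2-\sum_i\alpha_i,\qquad 0\le\alpha_i\le C,\quad y\cdot\alpha=0 .$$

A **dual $\epsilon$-solution** is a feasible $\alpha$ with $\Theta(\alpha)\le\Theta^*+\epsilon CN$. A **primal $\epsilon$-solution** is a pair with $\mathcal P(\mathbf w,b)\le\mathcal P^*+\epsilon CN$, where $\mathbf w$ is given as a combination of the $\Phi(X_i)$.

The usual stopping rule of SMO produces a dual $\epsilon$-solution. Indeed, if the maximal KKT violation is at most $\epsilon$, convexity gives $\Theta(\alpha)-\Theta^*\le\frac\epsilon2\sum_i|\alpha_i-\alpha_i^*|$.

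### 2.2 Solvers with Bounded Memory

A solver with $S$ bits of memory has $2^S$ states. At each of its $T$ steps it chooses an index $i$ as a function of its state, receives the column $(K(X_i,X_h))_{h\le N}$, and moves to a state that depends on the old state and the column. Its output is a function of its final state.

All these functions are arbitrary Borel maps. They may depend on the step number, the labels, $C$, $\epsilon$ and an unlimited supply of random bits. Computation is free and only columns are counted.

In particular, SMO and CSMO in floating point arithmetic with $o(N)$ cached columns are solvers with $S=o(N^2)$, and $T$ is their number of cache misses.

### 2.3 Cost of Training

**Theorem 1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\epsilon\le10^{-3}$ and $\kappa=C/\epsilon\ge\kappa_0$. Then there are $\delta>0$ and $N_0$, depending on $C$ and $\epsilon$, such that for every multiple $N\ge N_0$ of $3$, any solver with $S\le\delta N^2$ that returns a primal or dual $\epsilon$-solution with probability at least $1/2$ on every problem of Section 2.1 has*

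$$T\ge cN\sqrt{\kappa/\ln\kappa}.$$

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. For $\kappa\ge\kappa_0$ and $0<\eta\le1/9$ there are $\delta>0$ and $N_0$ such that, for $N\ge N_0$, any solver with $S\le\delta N^2$ that approximates $K^{-1}\mathbf 1$ to relative Euclidean error $\eta$, with probability at least $1/2$ for every symmetric $N\times N$ matrix $K$ with spectrum in $[1/\kappa,1]$, has*

$$T\ge cN\sqrt\kappa\,\ln(1/\eta).$$

For $\eta\le1/\kappa$, Theorem 2 is matched up to a constant by accelerated coordinate descent (Lee and Sidford, 2013). The next result, a routine consequence of known methods, nearly matches Theorem 1. As is customary, these upper bounds ignore rounding errors.

**Proposition 1.** *For $C\ge1$ and $\epsilon\le1/2$, a randomized algorithm that stores $O(N)$ real numbers finds a dual $\epsilon$-solution with probability at least $1/2$ using $O(N\sqrt\kappa\ln^{3/2}(1/\epsilon))$ columns.*

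*Proof.* Put $g=\epsilon CN$ and $B=2(1+\sqrt{2CN})$. Since $|\mathbf w^*|^2\le2CN$, some optimal offset has $|b^*|\le B/2$. By duality, $\Theta(\alpha)+b^*y\cdot\alpha\ge\Theta^*$ on the box.

For $|b|\le B$ let $F_b(\alpha)=\Theta(\alpha)+b\,y\cdot\alpha+\frac12(y\cdot\alpha)^2$. Started at $0$, the method of Fercoq and Richtárik (2015) minimizes $F_b$ on the box with expected error

$$O\big(N^2T^{-2}(F_b(0)-\min F_b+C^2N)\big)=O(C^2N^3/T^2)$$

after $T$ steps of one column each. With $T=O(N\sqrt{\kappa\ln(1/\epsilon)})$ per call, all of the $O(\ln(1/\epsilon))$ calls below return points $\alpha_b$ with $F_b(\alpha_b)\le\Theta^*+g$, with probability at least $1/2$. Write $e_b=y\cdot\alpha_b$.

If $e_B>0$, then $e_B\le2g/B$, and lowering the multipliers of the positive class by a total of $e_B$ gives a feasible point with error $O(g)$. The case $e_{-B}<0$ is symmetric. Otherwise, bisection finds $b<b'\le b+\sqrt g$ with $e_b\ge0\ge e_{b'}$. The feasible convex combination of $\alpha_b$ and $\alpha_{b'}$ has error at most $g+(b'-b)^2/2$. It remains to divide $\epsilon$ by a constant. ∎

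## 3 Lower Bounds

On $\mathbb R^n$ we use the normalized product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. For matrices, $\|\cdot\|$ is the operator norm. The **mask** $D_X$ is the coordinate projection onto $X\subset[n]$. The symbol $\lesssim$ hides absolute constants.

### 3.1 The Hard Kernel Matrices

Let $Y$ be an $n\times n$ symmetric matrix with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. Define

$$U_0=I,\quad U_1=Y,\quad U_{j+1}=YU_j-U_{j-1},\qquad x_j=U_j\mathbf 1 .$$

We use standard facts about $Y$ (Anderson et al., 2010). Its norm tends to $2$, has bounded moments, and exceeds $3$ with exponentially small probability. The semicircle law and rotation invariance give $\langle x_i,x_j\rangle\to\delta_{ij}$ in $L^2$.

The joint law of the $x_j$ is invariant under rotations that fix $\mathbf 1$. Hence any fixed combination of $x_1,x_2,\dots$ with unit coefficient vector is within $o(1)$ in $L^2$ of a standard Gaussian vector.

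Both theorems follow from the fact that $k$ passes' worth of columns cannot reach much beyond $x_{O(k)}$.

**Proposition 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all fixed $k$ and $j$. If deterministic solvers with $S=o(n^2)$ read at most $kn$ columns of $Y$ and output $\hat x$ with $\|\hat x\|\le1$, then*

$$\limsup_n\,\mathbb E|\langle\hat x,x_j\rangle|\le e^{c_1(k+1)-c_2j}.$$

For a large integer $L$, put $\zeta=1-1/L$ and

$$K_0=(1+\zeta^2)I-\zeta Y,\qquad h=\sqrt{1-\zeta^2}\,K_0^{-1}\mathbf 1=\sqrt{1-\zeta^2}\sum_{j\ge0}\zeta^jx_j .$$

With probability tending to one, the spectrum of $K_0$ lies in $[1/(2L^2),5]$ and the series converges geometrically. Also $\|h\|\to1$ and $\langle\mathbf 1,K_0^{-1}\mathbf 1\rangle\to1$.

If either theorem failed for every $\delta$ and $N_0$, there would be a sequence of solvers with $S=o(N^2)$ violating its bound. We may fix their random bits so that they succeed with probability at least $1/2-o(1)$ on the random problems below.

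*Proof of Theorem 2.* Take $n=N$, $L=\lfloor\sqrt{\kappa/10}\rfloor$ and $K=K_0/5$. A successful solver yields $\hat h$ with $\|\hat h-h\|\le\eta+o(1)$, and so $\|\hat h\|\le2$.

Let $j_0$ be the largest integer with $\zeta^{j_0}\ge3\eta$. Then $j_0\gtrsim L\ln(1/\eta)$. The component of $h$ along the $x_j$ with $j_0\le j<j_0+3L$ has norm at least $2.9\eta$. Hence the sum of $|\langle\hat h,x_j\rangle|$ over these $j$ is at least $\eta$. Proposition 2 gives $\eta\lesssim e^{c_1(k+1)-c_2j_0}$, and therefore $k\gtrsim L\ln(1/\eta)$ for large $L$. ∎

*Proof of Theorem 1.* Dividing the kernel by $3$ and multiplying $C$ by $3$ gives an equivalent problem, so we may allow $K(X,X)\le3$. Put $\ell=1+3\sqrt{\ln L}$ and $\Delta=(\ell L)^{-2}$. Take the largest $L$ with $\Delta\ge2000/\kappa$. For large $\kappa$ we have $\Delta\le2100/\kappa$ and $L\gtrsim\sqrt{\kappa/\ln\kappa}$.

Let $n=N/3$ and $\beta^\circ=h/\ell$. Choose vectors $\psi_1,\dots,\psi_n$ with Gram matrix $K_0+I/(16L^2)$, and a vector $\psi$ with

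$$\psi\cdot\psi_i=\sqrt{1-\zeta^2}/\ell,\qquad|\psi|^2=n\big((1-\zeta^2)/\ell^2+L^{-3}\big).$$

They exist with probability tending to one, because the prescribed quadratic form is positive:

$$q(\beta,\lambda):=\frac1n\Big|\sum_i\beta_i\psi_i-\lambda\psi\Big|^2=\langle\beta-\lambda\beta^\circ,K_0(\beta-\lambda\beta^\circ)\rangle+\frac{\|\beta\|^2}{16L^2}+\lambda^2(L^{-3}+o(1)).\tag{1}$$

The sample has the $2n$ feature vectors $\pm\psi_i$ with label $+1$, and $n$ copies of $\psi/n$ with label $-1$. Each kernel column is a function of at most one column of $Y$.

For a feasible $\alpha$, let $C\beta_i$ be the difference of the multipliers of $\psi_i$ and $-\psi_i$. Let $Cn\lambda$ be the sum of the multipliers of the negative class. Then $\lambda\in[0,1]$ and

$$\Theta(\alpha)/(C^2n)=q(\beta,\lambda)/2-2\lambda/C .$$

Every $\beta\in[-1,1]^n$ occurs with $\lambda=1$. By the Gaussian tail bound, clipping $\beta^\circ$ to this cube moves it by a squared norm of at most $L^{-9/2}+o(1)$. So the clipped vector has $q(\cdot,1)\le\Delta/15$. Every dual $\epsilon$-solution therefore satisfies

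$$q(\beta,\lambda)/2+2(1-\lambda)/C\le\Delta/30+3/\kappa\le\Delta/28 .$$

This gives $1-\lambda\le37.5\epsilon<0.04$ and, by (1), $\|\ell\beta-\lambda h\|^2\le1/7$.

A primal $\epsilon$-solution $\mathbf w=C(\sum_i\hat\beta_i\psi_i-\hat\lambda\psi)$ has $|\mathbf w-\mathbf w^*|^2\le2\epsilon CN$. By (1), $\ell^2\|\hat\beta-\beta^*\|^2\le96/2000$, where $\beta^*$ comes from a dual optimum. In both cases the solver yields a vector $\hat h$ with $\|\hat h-h\|\le0.64+o(1)$. Thus $\hat x=\hat h/\|\hat h\|$ has $\langle\hat x,h\rangle\ge3/4$.

Let $j_0=\lfloor L/32\rfloor$. The terms of $h$ with $j<j_0$ have total norm at most $1/4+o(1)$, and those with $j\ge3L$ at most $e^{-3}+o(1)$. Hence $\sum_{j_0\le j<3L}|\langle\hat x,x_j\rangle|\ge0.4$ on success. Proposition 2 now gives $k\gtrsim L$. ∎

### 3.2 Local Vectors

We turn to Proposition 2. To avoid repeated extraction of subsequences, limits in $n$ are taken along an arbitrary fixed free ultrafilter.

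Fix a small absolute constant $\sigma$, chosen below. Cut the computation into **phases** of $\lfloor\sigma n\rfloor$ steps. Halving each phase $g$ times gives the **windows** of level $g$. The **view** $V_s$ of a window $s$ consists of its initial state and the columns that it reads.

We call a sequence of random vectors $w\in\mathbb R^n$ **$t$-local** if

$$w_i=\varphi_i\big(\omega,J,(V_s)_{s\in W(i)\cup R}\big)$$

for Borel maps $\varphi_i$, where:

- the windows are those of the first $t$ phases, at a level $g\to\infty$ with $2^g(S+n)=o(n^2)$;
- $W(i)$ is the set of these windows that read column $i$;
- $\omega$ is independent of $Y$;
- the **advice** $J$ is discrete and has entropy $o(n)$, but may depend on everything;
- the set $R$ of **pinned** windows is determined by $(\omega,J)$, and these windows read $o(n)$ columns in expectation.

The output of the solver is local at the last phase, since we may pin the last window. Let $G_t(j)$ be the supremum of $\lim\mathbb E\langle w,x_j\rangle$ over $t$-local $w$ with $\mathbb E\|w\|^2\le1$. Clearly $G_t(j)\le1$.

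We will use the following standard inequality twice: the squared Euclidean norm of the mean of a probability measure is at most twice its relative entropy with respect to the standard Gaussian. For $j\ge1$ the vector $x_j$ is nearly Gaussian, so it gives $\mathbb E\|\mathbb E[x_j\mid\omega,J]\|^2=o(1)$. Therefore $G_0(j)=0$.

For $t\ge1$, let $E$ be the set of columns read in phase $t$, and put $D=D_E$ and $D^c=I-D$. A **$t$-test** is a vector $Z_0w$, with $w$ $t$-local and $\mathbb E\|w\|^2\le1$, where either $Z_0\in\{DY,\,DYD^cY\}$, or $Z_0=I$ and $w$ has at most $\sigma n$ nonzero entries. Every test has at most $\sigma n$ nonzero entries. Let $F_t(j)\le9$ be the supremum of $\lim\mathbb E\langle z,x_j\rangle$ over $t$-tests $z$.

The main step shows that one multiplication by $Y$ can be replaced by local vectors, at the cost of an absolute constant.

**Proposition 3.** *Let $t,j\ge1$, and consider either of the following cases.*

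*(A) $t'=t$, $\Gamma=[n]$, $v=\sum_aU_az_a$ and $v'=\sum_aU_{a-1}z_a$, for finitely many $t$-tests $z_a$ with $a\ge4$.*

*(B) $t'=t-1$, $\Gamma=[n]\setminus E$, $v=D^cYw$ and $v'=\mu w$, with $w$ $t$-local and $\mathbb E\|w\|^2\le1$.*

*Here $\mu=|\Gamma|/n$. Put $f=YD_\Gamma x_j-\mu x_{j-1}$, and assume $\mathbb E\|v\|^2+\mathbb E\|v'\|^2\le\nu^2$ with $\nu\ge1$. Then there are $t'$-local $u,u'$ with $\mathbb E\|D_\Gamma u\|^2+\mathbb E\|D_\Gamma u'\|^2\lesssim\nu^2$ and*

$$\mathbb E\langle f,v\rangle-\mathbb E\langle D_\Gamma x_j,v'\rangle\le\mathbb E\langle f,D_\Gamma u\rangle+\mathbb E\langle x_j,D_\Gamma u'\rangle+o(1).\tag{2}$$

We also need estimates that hold for all masks at once. For a fixed polynomial $Z$ in $Y$ and some masks, let $\overline Z$ be its expectation with the masks frozen. This matrix is diagonal. By Wick's formula, its entries are, up to $O(1/n)$, fixed polynomials in the mask entries and the normalized traces of products of masks.

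The same formula gives, with degrees counted in $Y$,

$$\overline{YD_XY}=\tfrac{|X|}nI+O(1/n),\qquad\overline{Z_1U_aZ_2}=O(1/n)\quad\text{if }\deg Z_1+\deg Z_2<a.\tag{3}$$

The second identity holds because, at leading order, $U_a$ cancels all pairings among its own factors.

**Proposition 4.** *The following hold with probability tending to one.*

*(a) For fixed $a\ge1$ and $\theta<1/2$, every $X$ with $|X|\le\theta n$ has $\|D_XU_aD_X\|=O_a(\sqrt{\theta\ln(1/\theta)})$.*

*(b) Given $Z$, $d$ and $\eta>0$, there are $r$ and $\theta_0>0$ with the following property. For all masks, and for every family of sets of size at most $\theta_0n$ that covers no index more than $d$ times, fewer than $r$ of the sets $X$ have $\|D_X(Z-\overline Z)D_X\|>\eta$.*

*Proof.* Fix the masks, $r$ sets of size at most $\theta n$ from such a family, and Euclidean unit vectors $u_s,v_s$ supported on them. The Frobenius norm of $\sum_su_sv_s^\top$ is at most $\sqrt{dr}$. So $\sum_su_s^\top(Z-\overline Z)v_s$ is a centered function of $Y$ that is $O_Z(\sqrt{dr})$-Lipschitz on $\{\|Y\|\le3\}$.

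By Gaussian concentration, it exceeds $\eta r/2$ on that set with probability at most $\exp(-c_Z\eta^2rn/d)$. There are $2^{O(n)}$ choices of masks, and $\exp(O(rn\theta\ln(1/\theta)))$ choices of sets and of vectors in $1/4$-nets. Taking $\theta$ small and then $r$ large proves (b). For (a) there are no masks, and we take $r=d=1$ and use (3). ∎

We first deduce Proposition 2, and prove Proposition 3 in the next subsection. A local vector may be multiplied by the indicator of an event, at the cost of one bit of advice. We may therefore assume that $\|Y\|\le3$ and that the conclusions of Proposition 4 hold.

*Proof of Proposition 2.* Let $\Lambda$ be a large absolute constant, and take $t$-tests $z_4,\dots,z_{\Lambda+3}$. The product $U_aU_{a'}$ equals $\delta_{aa'}I$ plus a sum of matrices $U_c$ with $c\ge1$. The tests are sparse, so Proposition 4(a) shows that case (A) holds with $\nu^2\lesssim\Lambda$, provided $\sigma$ is small in terms of $\Lambda$.

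Here $f=x_{j+1}$. Since $U_aU_{j+1}-U_{a-1}U_j=U_{a+j+1}$, the left side of (2) is $\sum_a\mathbb E\langle z_a,x_{a+j+1}\rangle$. Therefore

$$\sum_{a=5}^{\Lambda+4}F_t(j+a)\lesssim\sqrt\Lambda\,\big(G_t(j)+G_t(j+1)\big).\tag{4}$$

Next let $u$ be $(t-1)$-local with $\mathbb E\|D^cu\|^2\le1$. Add the integer $\lceil\|D^cu\|\rceil$ to the advice, and let $\bar u$ be $u$ with its entries clipped at $\pm\lceil\|D^cu\|\rceil/\sqrt\sigma$. Then

$$D^cu=\bar u-D\bar u+D^c(u-\bar u).$$

The first term is $(t-1)$-local with $\mathbb E\|\bar u\|^2\le4/\sigma$. The vectors $D\bar u/2$ and $D^c(u-\bar u)$ are $t$-tests. Hence

$$\lim|\mathbb E\langle D^cu,x_i\rangle|\le2\sigma^{-1/2}G_{t-1}(i)+3F_t(i).\tag{5}$$

Now apply case (B) with $j\ge2$. The left side of (2) equals

$$\mathbb E\langle w,\;x_{j+2}+(1-\mu)(2x_j+x_{j-2})\rangle$$

plus a bounded number of correlations of $t$-tests with $x_{j-1}$, $x_j$ and $x_{j+1}$. On the right side,

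$$\langle f,D^cu\rangle=\langle x_{j+1}+(1-\mu)x_{j-1},D^cu\rangle-\langle x_j,DYD^cu\rangle,$$

and $DYD^cu$ is a bounded multiple of a $t$-test. The number $1-\mu\le\sigma$ can be added to the advice. With (5) we obtain

$$G_t(j+2)\lesssim\sum_{i=j-2}^{j+1}\big(F_t(i)+\sigma G_t(i)+\sigma^{-1/2}G_{t-1}(i)\big).\tag{6}$$

Put $\varrho=2^{1/(\Lambda+4)}$, fix any $j_*$, and let $\Sigma_t=\sum_{j\le j_*}\varrho^jG_t(j)$. Summing (4) with weights $\varrho^j$ over $1\le j<j_*$ gives

$$\sum_{i\le j_*}\varrho^iF_t(i)\lesssim\Lambda^{-1/2}\Sigma_t+\Lambda .$$

Then (6) gives

$$\Sigma_t\lesssim(\Lambda^{-1/2}+\sigma)\Sigma_t+\sigma^{-1/2}\Sigma_{t-1}+\Lambda .$$

Choose $\Lambda$ large and then $\sigma$ small, so that the first term is absorbed. Since $\Sigma_0\le1$, we get $\Sigma_t\le e^{O(t)}$ uniformly in $j_*$. Thus $G_t(j)\le e^{O(t)}\varrho^{-j}$. There are $O(k+1)$ phases, and the sign of $\langle\hat x,x_j\rangle$ is one bit of advice. ∎

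### 3.3 Replacing a Product by Local Vectors

We now prove Proposition 3. We first construct two vectors that satisfy (2), by a sequence of projections. We then show that they can be approximated on a small random sample using few views. Finally we extend the approximations to all indices by prediction.

The proof has four parameters, chosen in this order: $d$ large, $p$ small, $m$ large and $\theta$ small. The limit in $n$ is taken with all four fixed. The symbol $\approx$ means that the difference, in $L^2$ for random quantities, can be made arbitrarily small in this way.

It suffices to obtain (2) up to $\approx$, with a window size, a number of pinned reads and an advice entropy that are arbitrarily small fractions of $n$. Letting the parameters vary slowly with $n$ then gives local vectors.

**Step 1: preparation.** The vector $v$ is a sum of terms $D_\Gamma Zw$, with $Z=U_aZ_0$ or $Z=Y$. We may assume that the norms $\|w\|$ are bounded by a constant. Indeed, setting all the $w$ to zero when one norm exceeds $A_0$ changes the left side of (2) by $O(1/A_0)$.

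Call a vector $y$ **flat** if its entries are uniformly square integrable, that is,

$$\lim_{a\to\infty}\lim_n\mathbb E\,\frac1n\sum_iy_i^21_{|y_i|>a}=0 .$$

Any vector bounded in $L^2$ becomes flat once we remove its entries above a threshold that tends to infinity slowly enough. Let $Q$ contain the indices removed in this way from $f$ and from each $w$, together with the columns read by the pinned windows of the $w$. Then $\mathbb E|Q|=o(n)$.

Round each $w$ to integers on $Q$, which changes it by $o(1)$, and write $w=D_Qw+w'$ with $w'$ flat. From now on, $\omega$ collects the independent variables of all the $w$. Likewise $J$ collects their advice, the set $Q$, the vectors $D_Qw$, and the indicator of the event that $\|Y\|\le3$ and Proposition 4 applies. Its entropy is $o(n)$. All vectors constructed below are zero off that event.

From here on, "window" refers to a fixed level at which windows have at most $\theta n$ steps. We add $\lceil2/\theta\rceil$ **dummy** windows with empty views, and assign each index to one of them uniformly at random. The set $W(i)$ consists of the dummy window of $i$ and the windows of the first $t$ phases that read $i$.

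Call $i$ **light** if $|W(i)|\le d$, and let $\mathcal L$ be the set of light indices. At most $kn/(d-1)$ indices are not light. Put $\mathcal G=(\mathcal L\cap\Gamma)\setminus Q$. The classes of $\mathcal G$ with equal $W(i)$ are the **atoms**. Their number is bounded, and their real windows all belong to the first $t'$ phases.

Let $M_{ih}=1$ if $i,h$ are light and $W(i)\cap W(h)\ne\emptyset$, and $M_{ih}=0$ otherwise. For a set $\mathcal T$ of windows, let $D_{\mathcal T}$ be the mask of the light indices with $W(i)\supset\mathcal T$. Inclusion-exclusion expresses the entrywise product as

$$Z\circ M=\sum_{\mathcal T\ne\emptyset}(-1)^{|\mathcal T|+1}D_{\mathcal T}ZD_{\mathcal T}.$$

Since $\sum_{\mathcal T}\|D_{\mathcal T}y\|^2\le2^d\|y\|^2$, this gives

$$\|Z\circ M\|\le2^d\max_s\|D_{\{s\}}ZD_{\{s\}}\|.\tag{7}$$

If $y$ is dominated entrywise by a fixed flat vector, we also have

$$(Z\circ M)y-\overline ZD_{\mathcal L}y\to0\quad\text{in }L^2\text{ as }\theta\to0.\tag{8}$$

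To see this, apply Proposition 4(b) to the light parts of the windows. The sets $\mathcal T$ that contain a non-exceptional window contribute at most $2^d\eta\|y\|$. The others involve only $r\theta n$ entries of $y$.

By Proposition 4(b) applied to single indices, the diagonal entries of $Z-\overline Z$ are $o(1)$ outside a set of $o(n)$ indices. Let $\mathcal G'$ be $\mathcal G$ without these indices, for the finitely many polynomials in $Y$, $D$ and $D_{\mathcal G}$ used below. We add $\mathcal G\setminus\mathcal G'$ to $J$.

Finally, let $\Pi$ list the boundary states and the sets of columns read by all windows of the first $t$ phases, at the finest of the levels that define the $w$. Its entropy is $o(n^2)$. Each event $\{\Pi=\text{const}\}$ is an intersection of events, one for each of these fine windows, and each depends only on the columns of its window. We call this the **product property**.

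**Step 2: removing a sample of columns.** Put $\rho=m^{-4}$, $q=\rho^{2d}$ and $\pi=\rho^{3d}$. Form a set $R$ by including, independently with probability $\rho$, each dummy window and each window of the first $t'$ phases. Form $H$ by keeping each $i\in\mathcal G'$ with $W(i)\subset R$ independently with probability $q\rho^{d-|W(i)|}$. We call this second stage the thinning.

Each $i\in\mathcal G'$ lies in $H$ with probability $\pi$. The conditional variance of $|H|/n$ is $O(d\theta)$. So we may disregard the event that $|H|>2\pi n$ or that a dummy window has more than $\theta n$ indices. Its probability vanishes with $\theta$, while the vectors whose errors we estimate have second moments, given the sampling, bounded independently of $\theta$.

Let $P=D_H$ and $Y'=(I-P)Y(I-P)$, and let $Z'$ be $Z$ with $Y'$ in place of $Y$. Let $w^*$ be $w'$ restricted to the light indices with $W(i)\cap R=\emptyset$, and put $w^R=D_Qw+w^*$. Summing over the terms of $v$, define

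$$\hat v=\sum D_{\mathcal G}\big(Z'w^R-(Z'\circ M)w^*\big),\qquad v^\circ=\sum D_{\mathcal G}Z(D_Qw+D_{\mathcal L}w').$$

The vector $\hat v$ vanishes on $H$. The vector $v^\circ\approx D_{\mathcal G}v$ does not depend on the sample.

Let $x'=U'_{j-1}(I-P)\mathbf 1$. For an atom $A$, let $x^A$ be $x'$ with the entries $h$ such that $M_{ih}=1$, $i\in A$, set to zero. Put $\xi_A=PYx^A$ and $\hat f=\pi^{-1}\sum_AD_AY\xi_A$.

The **block** of $A$ consists of the entries $Y_{ih}=Y_{hi}$ with $i\in A\setminus H$ and $h\in H$. Let $\mathcal F_A$ be generated by $\omega$, $J$, $\Pi$, all sampling randomness, and the entries of $Y$ outside this block.

Both $\xi_A$ and $D_A\hat v$ are $\mathcal F_A$-measurable. For the latter, note that it uses $w_h$ only if $h\in Q$ or $W(h)$ avoids $R\cup W(A)$. The views that determine such a $w_h$ contain no column of $A\cup H$.

We claim that

$$\hat v-v^\circ=o(1/m)\text{ in }L^2,\tag{9}$$

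$$\pi^{-1/2}PYx'\approx\pi^{-1/2}Px_j,\qquad\pi^{-1/2}PY\hat v\approx\pi^{-1/2}P(YD_{\mathcal G}v-v'),\tag{10}$$

$$\hat f\approx D_{\mathcal G}(\pi^{-1}YPYx'-\mu x_{j-1}).\tag{11}$$

In the proof of these claims, $O(\cdot)$ bounds are in $L^2$ and omit terms that vanish with $\theta$ or $1/n$.

By Wick's formula, the entries of $\overline{Z'}$ off $H$ are $O(\pi)$, since they vanish when $H$ is empty. So (8) gives $(Z'\circ M)w^*=O(\pi)$, which is negligible even after division by $\sqrt\pi$.

Call a vector **thin** if it equals $Py+O(q)$, where $y$ has bounded norm and does not depend on the thinning. Thin vectors are $O(\sqrt q)$, and errors $O(q)$ are negligible against $\sqrt\pi$. If $Z_1$ is a polynomial that does not involve $P$ and $h$ is thin, then

$$PZ_1h=\overline{Z_1}h+O(q).\tag{12}$$

Indeed, indices survive the thinning independently with probabilities at most $q$. So the off-diagonal part of $Z_1$ contributes a second moment $O(q^2)$, and the diagonal part is handled by the definition of $\mathcal G'$.

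For $z_0$ vanishing on $H$, put $z_c=U'_cz_0$ and $h_c=PYz_{c-1}$. The three-term recurrence gives

$$z_c=U_cz_0-\sum_{e\le c}U_{c-e}h_e,\qquad h_c=PU_cz_0-\sum_{e<c}PU_{c-e}h_e,\tag{13}$$

with sums starting at $e=1$. For the choices of $z_0$ below, induction with (3) and (12) shows that each $h_c$ is thin and equals $PU_cz_0+O(q)$. Taking $z_0=\mathbf 1-P\mathbf 1$ proves the first part of (10), and also $x'=x_{j-1}+O(\sqrt q)$.

In case (A), take $z_0=Z_0'w^R$. It differs from $Z_0w^R$ by terms $Z_1h$ with $h$ thin and $\deg Z_1\le1$. Hence $h_c=PU_cZ_0w^R+O(q)$ for $c\ge2$. Apply $PYD_{\mathcal G}$ to the first identity in (13), with $c=a$. By (3) and (12), only the correction with $e=a-1$ remains:

$$PYD_{\mathcal G}Z'w^R=P\Big(YD_{\mathcal G}U_aZ_0-\tfrac{|\mathcal G|}nU_{a-1}Z_0\Big)w^R+O(q).$$

In case (B), the same calculation gives $PYD_{\mathcal G}Y'w^R=PYD_{\mathcal G}Yw^R+O(q)$.

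It remains to replace $w^R$ by $w$. Conditioning on $i\in H$ adds $W(i)$ to $R$. For any polynomial $Z_1$, this changes $(Z_1w^R)_i$ by $-((Z_1\circ M)w^*)_i$. Since $w^R\approx w$, (8) gives

$$\pi^{-1/2}PZ_1w^R\approx\pi^{-1/2}P(Z_1-\overline{Z_1})w .$$

In case (A) the means vanish by (3), because $a\ge4$. In case (B) the mean is $|\mathcal G|/n\approx\mu$ times the identity. This proves (10).

Claim (9) follows from $Z'w^R=Zw^R+O(\sqrt q)$ and $\mathbb E\|w^*-D_{\mathcal L}w'\|^2\le d\rho\,\mathbb E\|w'\|^2$.

For (11), note that $\hat f=\pi^{-1}D_{\mathcal G}(YPY-(YPY)\circ M)x'$. By (7) and Proposition 4(a), $\|(YPY)\circ M\|\lesssim2^d\pi\ln(1/\pi)$. So we may replace $x'$ by the flat vector $x_{j-1}$ in the second term. Then (8), (3) and $|H|/(\pi n)\approx\mu$ give (11).

**Step 3: successive projections.** Draw $m$ independent samples $(R_l,H_l)$, and attach the index $l$ to the objects of Step 2. Put

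$$g_{l,A}=\mathbb E\big[D_{A\setminus H_l}Y\xi_{l,A}\mid\mathcal F_{l,A}\big].$$

Let $\eta>0$ be small in terms of all four parameters. Let $\mathcal A_l$ be the set of square integrable random vectors $\beta$, supported on $\mathcal G\setminus H_l$, such that for every atom $A$:

- $D_A\beta$ is $\mathcal F_{l,A}$-measurable;
- $\langle g_{l,A},\beta-\hat v_l\rangle=0$ whenever $\|g_{l,A}\|\ge\eta$.

This is a closed affine space that contains $\hat v_l$. Conditioning on $\mathcal F_{l,A}$ for each atom shows that every $\beta\in\mathcal A_l$ of bounded $L^2$ norm satisfies

$$\mathbb E\langle\hat f_l,\hat v_l-\beta\rangle\approx0.\tag{14}$$

Start with $b_0=0$, and let $b_l$ be the projection of $b_{l-1}$ onto $\mathcal A_l$ in the norm

$$\|y\|_l^2=\mathbb E\|y\|^2+\frac1{m\pi}\mathbb E\|P_lYy\|^2 .$$

The minimization can be done separately for each value of $(\omega,J,\Pi)$ and the sampling randomness. So $b_l$ depends only on the first $l$ samples. Put $\delta_l=b_l-b_{l-1}$ and $\tau_l=P_lY\delta_l$. By Pythagoras,

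$$\|\hat v_l-b_l\|_l^2+\|\delta_l\|_l^2=\|\hat v_l-b_{l-1}\|_l^2 .$$

Since $b_{l-1}$ does not depend on sample $l$, we have $\mathbb E\|P_lYb_{l-1}\|^2\le9\pi\,\mathbb E\|b_{l-1}\|^2$. By (10), $\mathbb E\|P_lY\hat v_l\|^2\lesssim\pi\nu^2$. With $a_l=\mathbb E\|v^\circ-b_l\|^2$ and (9), we get

$$a_l+\|\delta_l\|_l^2\le(1+O(1/m))\,a_{l-1}+O(\nu^2/m),$$

with absolute constants. Therefore

$$\max_l\mathbb E\|b_l\|^2+\sum_l\mathbb E\|\delta_l\|^2+\frac1{m\pi}\sum_l\mathbb E\|\tau_l\|^2\lesssim\nu^2.\tag{15}$$

At least half of the indices $l$ thus have $\mathbb E\|\delta_l\|^2\lesssim\nu^2/m$ and $\mathbb E\|\tau_l\|^2\lesssim\pi\nu^2$. For such an $l$, combine (14) for $\beta=b_l$ with (10) and (11):

$$\pi^{-1}\mathbb E\big\langle x_j,\;P_l(YD_{\mathcal G}v-v'-Yb_{l-1})-\tau_l\big\rangle\approx\mathbb E\langle\mu x_{j-1},D_{\mathcal G}v-b_{l-1}\rangle .$$

Averaging over sample $l$ replaces $P_l/\pi$ by $D_{\mathcal G'}$. Since $x_j$ is flat, and $f$ is flat off $Q$, we conclude that

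$$\mathbb E\langle f,v\rangle-\mathbb E\langle D_\Gamma x_j,v'\rangle\approx\mathbb E\langle f,D_Qv\rangle+\mathbb E\langle f,b_{l-1}\rangle+\pi^{-1}\mathbb E\langle x_j,\tau_l\rangle.\tag{16}$$

**Step 4: projections on a sample of atoms.** Draw one more set of windows $R_0$, as in Step 2 but with probability $p$. Let $B=\{i\in\mathcal G:W(i)\subset R_0\}$, which is a union of atoms. Let $\chi$ be the diagonal matrix with entries $p^{-|W(i)|}$ on $B$ and zero elsewhere. Its mean over $R_0$ is $D_{\mathcal G}$.

Start with $\tilde b_0=0$. Let $\tilde b_l$ be the projection of $\tilde b_{l-1}$ onto $D_B\mathcal A_l$ in the norm with square

$$\mathbb E\langle\chi y,y\rangle+\frac1{m\pi}\mathbb E\|P_lY\chi y\|^2 ,$$

and put $\tilde\tau_l=P_lY\chi(\tilde b_l-\tilde b_{l-1})$. We show that this sequence follows the previous one on $B$.

The sampling error at step $l$ is $r_l=P_lY(I-\chi)\delta_l$. For $i\in\mathcal G$ we have $\chi_{ii}=\prod_{s\in W(i)}(1+\gamma_s)$, where the $\gamma_s$ are independent and centered, with variance $1/p-1$. Since $\delta_l$ does not depend on $R_0$, Proposition 4(a) gives

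$$\mathbb E\|r_l\|^2=\sum_{\mathcal T\ne\emptyset}(1/p-1)^{|\mathcal T|}\,\mathbb E\|P_lYD_{\mathcal T}\delta_l\|^2\lesssim p^{-d}\pi\ln(1/\pi)\,\mathbb E\|\delta_l\|^2.\tag{17}$$

Let $e_l=D_Bb_l-\tilde b_l$. Then $e_l$ is a direction of $D_B\mathcal A_l$. Also $\chi e_l$ is a direction of $\mathcal A_l$, because $\chi$ is constant on atoms. Subtracting the two orthogonality relations gives

$$\mathbb E\langle\chi(e_l-e_{l-1}),e_l\rangle+\frac1{m\pi}\mathbb E\big\langle P_lY\chi(e_l-e_{l-1})+r_l,\;P_lY\chi e_l\big\rangle=0 .$$

Write $\varepsilon_l=\mathbb E\langle\chi e_l,e_l\rangle$. Since $e_{l-1}$ does not depend on sample $l$, we have $\mathbb E\|P_lY\chi e_{l-1}\|^2\le9\pi p^{-d}\varepsilon_{l-1}$. By Cauchy–Schwarz,

$$\varepsilon_l+\frac1{m\pi}\mathbb E\|P_lY\chi e_l\|^2\le\Big(1+\frac{18p^{-d}}m\Big)\varepsilon_{l-1}+\frac2{m\pi}\mathbb E\|r_l\|^2 .$$

By (15) and (17), the last terms sum to $O(\nu^2p^{-d}\ln(1/\pi)/m)$. This tends to zero as $m$ grows, because $\ln(1/\pi)=12d\ln m$. The accumulated growth factor is at most $\exp(18p^{-d})$, which does not depend on $m$.

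Since $\tau_l-\tilde\tau_l=r_l+P_lY\chi(e_l-e_{l-1})$, it follows that

$$\max_l\varepsilon_l\approx0,\qquad\frac1{m\pi}\sum_l\mathbb E\|\tau_l-\tilde\tau_l\|^2\approx0 .$$

So we can fix an $l$ for which the last two terms of (16) may be replaced by

$$\mathbb E\langle f,\chi\tilde b_{l-1}\rangle+\pi^{-1}\mathbb E\langle x_j,\tilde\tau_l\rangle,\qquad\text{with}\quad\mathbb E\langle\chi\tilde b_{l-1},\tilde b_{l-1}\rangle+\pi^{-1}\mathbb E\|\tilde\tau_l\|^2\lesssim\nu^2.\tag{18}$$

**Step 5: short descriptions.** Let $\mathcal V$ consist of the sampling randomness, the sets $B,H_1,\dots,H_m$, and the views of the windows in $R_0\cup\dots\cup R_m$. Call a random vector **short** if it can be approximated to any fixed accuracy in $L^2$ by vectors $\varphi(\omega',J',\mathcal V)$ of bounded norm, where $\omega'$ is fresh independent randomness and $J'$ has entropy $o(n)$. We show that all $\tilde b_l$ and $\tilde\tau_l$ are short.

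Short vectors are closed under sums, under $L^2$ limits that are uniform in $n$, and under multiplication by $\chi$, $P_lY$, $YP_l$ and $D_{A\setminus H_l}$ for atoms $A\subset B$. They are also closed under multiplication by arbitrary bounded random scalars, which can be rounded and added to $J'$. We need two further facts for atoms $A\subset B$.

*Conditional expectation given $\mathcal F_{l,A}$ preserves shortness.* Condition first on $\Pi$ and the entries outside the block. By the product property, the block is Gaussian conditioned on the events of the fine windows that read $A\cup H_l$. These lie inside windows of $R_0\cup R_l$. Hence this conditional law is determined by $\mathcal V$.

Use $\omega'$ to draw an infinite sequence of blocks from this law. Accept each with the conditional probability, given $\omega$ and the resulting matrix, that the advice takes its actual value $J$. The first accepted block is an independent draw from the law given $\mathcal F_{l,A}$.

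Its position in the sequence is geometric. By Jensen's inequality and the log-sum inequality, the expected logarithm of this position is at most the entropy of $J$. So the position itself has entropy $o(n)$.

From this position and $\mathcal V$ we can compute the value of $\mathcal V$ after the block is resampled. With its own fresh randomness and advice, we then get a conditionally independent copy of $\varphi(\omega',J',\mathcal V)$. The average of sufficiently many copies approximates the conditional expectation.

*The vector $g_{l,A}$ is short.* Write $g_{l,A}=\bar X\xi_{l,A}$, where $\bar X$ is the conditional mean of the block. The expected relative entropy of the conditional law of the block, with respect to its Gaussian law, is at most the entropy of $(\Pi,J)$. This is $o(n^2)$, and the entries have variance $1/n$. Hence $\mathbb E\|\bar X\|_F^2=o(n)$. This is where the memory bound is used.

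Let $\hat X$ be the average of a slowly growing number of resampled blocks. Then $\mathbb E\|\hat X\|_F^2=o(n)$, and $\hat X\xi_{l,A}-g_{l,A}=o(1)$ in $L^2$. So $g_{l,A}$ is within $o(1)$ of the span of $o(n)$ leading singular vectors of $\hat X$. A point of a net of a bounded ball in that span takes $o(n)$ bits to specify.

Now consider the projection onto $D_B\mathcal A_l$ in the norm with square $\mathbb E\langle\chi y,y\rangle$. On each atom it takes a conditional expectation and adds a multiple of $g_{l,A}$. The multiple is bounded for bounded inputs, thanks to the threshold $\eta$. So this projection preserves shortness.

In that norm, the objective that defines $\tilde b_l$ has condition number at most $1+9p^{-d}/(m\pi)$. Projected gradient descent therefore converges to $\tilde b_l$ uniformly in $n$, and it uses only the operations above. By induction, all $\tilde b_l$ and $\tilde\tau_l$ are short.

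**Step 6: from the sample to all indices.** We treat the first term of (18). Let $\tilde b$ be $\tilde b_{l-1}$, normalized so that $\mathbb E\langle\chi\tilde b,\tilde b\rangle\le1$. Let $\alpha=\lim\mathbb E\langle f,\chi\tilde b\rangle$. If $\alpha\le0$ we use the zero vector, so assume $\alpha>0$.

By Step 5 we may suppose that $\tilde b=\varphi(\omega',J',\mathcal V)$. Since $f$ is flat off $Q$, we may also suppose that its entries on $\mathcal G$ lie in a fixed finite set, chosen before the four parameters.

Visit the indices of $B$ in increasing order, and predict each $f_i$ from the earlier ones by exponential weights. The experts are the vectors $\alpha\varphi(\omega',j',\mathcal V)$, clipped to the range of $f$, and the prior is the law of $J'$. The loss at $i$ is the squared error times $\chi_{ii}$.

For bounded square losses, the total loss exceeds that of any expert by at most a constant times the logarithm of its inverse prior weight (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Against the expert $J'$, the expected excess is $o(n)$. So the predictions $\tilde u$ satisfy

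$$\mathbb E\langle\chi(f-\tilde u),f-\tilde u\rangle\le\mathbb E\|D_{\mathcal G}f\|^2-\alpha^2+o(1).\tag{19}$$

Add one uniformly chosen dummy window to $R_0$. For $i\in\mathcal G$, let $u_i$ be the prediction made at $i$ after two more changes: the real windows of $W(i)$ are added to $R_0$, and $i$ is reassigned to a uniformly chosen dummy window in $R_0$.

The modified sampling randomness has exactly its law conditioned on $i\in B$. Hence the left side of (19) equals $\mathbb E\|D_{\mathcal G}(f-u)\|^2$. Expanding the square gives

$$\mathbb E\langle f,D_{\mathcal G}u\rangle\ge\alpha\,\big(\mathbb E\|D_{\mathcal G}u\|^2\big)^{1/2}-o(1),$$

and shows that the norm on the right is bounded away from zero. So a multiple of $u$ has second moment $O(\nu^2)$ on $\mathcal G$, and its correlation with $f$ is at least the first term of (18), up to $\approx$.

We check that $u$ has the form of a $t'$-local vector. Its independent randomness consists of $\omega'$ and the sampling randomness. Its pinned windows are the real windows of $R_0,\dots,R_m$. They belong to the first $t'$ phases and make at most $(p+m\rho)kn$ reads in expectation.

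Let $\mathcal Z$ be the set of indices whose dummy window is in $R_0$, or whose uniform thinning variable is at most $q$ for some $l$. This set is determined by the independent randomness, and $\mathbb E|\mathcal Z|\le(p+\theta+mq)n$. The advice records $Q$, $\mathcal G\setminus\mathcal G'$, which indices of $\mathcal Z$ lie in $\mathcal G$, and the values $|W(h)|$ and $f_h$ at those indices. Its entropy is an arbitrarily small fraction of $n$, because $p$ is chosen after $d$.

These data, together with the views of $W(i)$, determine $u_i$. Indeed, to decide whether $W(h)$ is contained in a sampled set of windows, it suffices to count the sampled windows that contain $h$ and compare with $|W(h)|$. So they determine the modified $\mathcal V$ and the earlier values of $f$.

For $i\notin\Gamma$ we use the same formula, with the windows of the first $t'$ phases that read $i$. We put $u_i=0$ if $i\in Q$ or if there are $d$ or more such windows.

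The second term of (18) is treated in the same way. The target is $x_j$, the sample is $H_l$, and the weights are $1/\pi$. To condition on $i\in H_l$, we add $W(i)$ to $R_l$ and condition the thinning variable of $i$ on survival. This gives $u'$, which we set to zero on $\mathcal G\setminus\mathcal G'$.

Finally, the vector $D_Qv$ in (16), rounded to integers, has entropy $o(n)$. We record it in the advice and add it to $u$. This proves (2) and completes the proof of Proposition 3. ∎

## 4 Discussion

With a cache that holds the whole kernel matrix, $N$ column computations suffice to train an SVM. We have shown that, for fixed $\epsilon\le10^{-3}$ and fixed large $C/\epsilon$, a memory that holds a vanishing fraction of the matrix raises the worst-case cost by a factor of nearly $\sqrt{C/\epsilon}$. No working set rule, cache policy or stored preconditioner avoids this, while momentum attains it up to logarithms with no cache. This supports momentum, the direction taken by Conjugate SMO, as a way to reduce cache misses when memory is scarce. It does not show that CSMO itself attains the bound.

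The result has several limits. It is asymptotic in $N$, and the proof gives no useful values of $\delta$ or $N_0$. The hard kernel is a random positive semidefinite matrix, not a Gaussian kernel on low-dimensional data, where geometric structure can help. A partially computed column counts as a whole one, so we do not obtain a bound of order $N^2\sqrt{\kappa}$ on adaptively chosen single entries. That extension remains open, as does the logarithmic gap between Theorem 1 and Proposition 1.
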